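# On the Exact Convergence Rate of Bregman Proximal Gradient Methods with Burg's Entropy, with Applications to Kullback–Leibler Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Burg's entropy is the standard mirror map for Bregman Proximal Gradient Methods (BPGM) in Poisson inverse problems. When the solutions lie on the boundary of the orthant, the best general guarantee for the method is $O(\log k/k)$. We determine its exact rate. For every subanalytic convex composite problem with a nonempty bounded solution set, the optimality gap multiplied by the sum of the step-sizes converges to $\sum_n\alpha_n^2$, where $\alpha_n\in[0,1]$ is the exponent at which the sublevel sets shrink in the $n$th coordinate. This limit is rational, does not depend on the initial point, and vanishes only if there is a strictly positive solution. For an arbitrary convex objective the limit may not exist, but the upper limit never exceeds the dimension. For Kullback–Leibler regression with a polyhedral regularizer, the limit is the number of strictly active constraints plus one quarter of the number of degenerate ones.

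## 1. Introduction

Poisson imaging, nonnegative sparse recovery and optimal design all lead to convex composite problems of the form
$$
\min_{x\in\mathcal C}\ J(x):=F(x)+R(x),\qquad \mathcal C:=\mathbb R^N_{\ge0},\tag{1}
$$
where $F$ is convex and differentiable, and $R$ is proper, convex and lower semicontinuous. We allow $R$ to take the value $+\infty$, so it can encode further constraints. We write $\mathcal S$ for the solution set and $\bar J$ for the optimal value.

**Bregman Proximal Gradient Method (BPGM).** Let $D$ be the Bregman divergence of Burg's entropy $\varphi_{\rm B}(x)=-\sum_n\log x_n$. Starting from $x^0>0$, the method of [4, 14] computes
$$
x^{k+1}=\operatorname*{argmin}_{x>0}\ \langle\nabla F(x^k),x\rangle+R(x)+\frac1{\tau_k}D(x,x^k).\tag{BPGM}
$$
If $F$ is $L$-smooth relative to $\varphi_{\rm B}$, meaning that $L\varphi_{\rm B}-F$ is convex, then the step-size $1/L$ gives $J(x^k)-\bar J\le L\,D(\bar x,x^0)/k$ for each $\bar x\in\mathcal S$. This bound is infinite as soon as $\bar x$ has a zero entry, which is the usual situation in applications.

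**Solutions on the boundary.** Lu, Freund and Nesterov [14] obtained a bound of order $\log k/k$ for D-optimal design by moving the comparison point into the interior. De Marchi, Malitsky and Taylor [8] proved such a bound for general logarithmic barriers, and showed that it cannot be improved over their class of problems and barriers.

Chirinos-Rodríguez, Daniele, Févotte and Soubies [7] studied Kullback–Leibler (KL) regression. Under a restricted form of relative strong convexity, they proved linear convergence with $\varphi_{\rm B}$ for interior solutions. With the smoothed entropy $\varphi_{\rm B}(\cdot+\xi\mathbf 1)$, their result also covers boundary solutions. In their experiments, $\varphi_{\rm B}$ was sublinear whenever the limit was on the boundary, but they have no lower bound that explains this. Is the slowdown unavoidable on every such problem? If so, what is the rate, and which feature of the problem determines it?

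**Contributions and outline.** Let $T_k:=\tau_0+\dots+\tau_{k-1}$. Our main result, proved in Section 2, is that for every subanalytic convex problem with $\mathcal S$ nonempty and bounded,
$$
\lim_{k\to\infty}T_k\big(J(x^k)-\bar J\big)=\sum_{n=1}^N\alpha_n^2,
\qquad\text{where}\quad
\max\{x_n:\ x\in\mathcal C,\ J(x)\le\bar J+\varepsilon\}\asymp\varepsilon^{\alpha_n}.
$$
It holds for constant step-sizes and for backtracking. It requires no uniqueness, strict complementarity or quadratic growth, and $R$ may be nonsmooth. We also find the exact decay of each coordinate that vanishes on $\mathcal S$. Without subanalyticity, we show that the upper limit is at most $N$, so the factor $\log k$ never persists on a fixed problem.

In Section 3 we evaluate the limit for KL regression. For polyhedral regularizers, we deduce that $\varphi_{\rm B}$ gives linear convergence if and only if some solution is strictly positive.

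**Notation and definitions.** Products, quotients, logarithms and inequalities between vectors are componentwise, and $\|\cdot\|$ is the Euclidean norm. For $\varepsilon>0$ we write $\varepsilon^\alpha:=(\varepsilon^{\alpha_n})_n$. The relation $f\asymp g$ means that $f/g$ stays between two positive constants, and $d_H$ is the Hausdorff distance. For $z,x>0$,
$$
D(z,x)=\sum_{n=1}^N\Big(\frac{z_n}{x_n}-\log\frac{z_n}{x_n}-1\Big).
$$
We set $J=+\infty$ outside $\mathcal C$, and
$$
e(x):=J(x)-\bar J,\qquad e_k:=e(x^k),\qquad \mathcal S_\varepsilon:=\{x:e(x)\le\varepsilon\}.
$$
Throughout, $J$ is convex, lower semicontinuous and finite at $x^0>0$, and $\mathcal S$ is nonempty and bounded. All the sets $\mathcal S_\varepsilon$ are then compact and convex.

## 2. The Bregman Proximal Gradient Method with Burg's Entropy

We begin with the geometric property of $J$ that determines the rate.

**Definition 2.1 (Boundary exponents).** We say that $J$ has *boundary exponents* $\alpha\in[0,1]^N$ if there are $\eta>0$ and a compact convex set $K\subset\mathcal C$, containing a strictly positive vector, such that
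$$
d_H(\varepsilon^{-\alpha}\mathcal S_\varepsilon,\,K)=O(\varepsilon^\eta)\qquad\text{as }\varepsilon\downarrow0.\tag{2}
$$

In this case $\max_{\mathcal S_\varepsilon}x_n\asymp\varepsilon^{\alpha_n}$, so $\alpha$ is unique. Moreover, $\alpha_n>0$ exactly when $x_n$ vanishes on all of $\mathcal S$. By convexity, $\alpha=0$ exactly when $\mathcal S$ contains a strictly positive vector.

We call the problem *subanalytic* if the compact set $\{(x,\varepsilon):0\le\varepsilon\le\varepsilon_0,\ x\in\mathcal S_\varepsilon\}$ is subanalytic for some $\varepsilon_0>0$. This is the case whenever $F$ is real analytic near $\mathcal S$ and $R$ is semialgebraic.

**Proposition 2.2.** *Every subanalytic problem has boundary exponents, and they are rational.*

The proof is in Appendix A.1. We next state the only properties of the algorithm that we use. Corollary 2.10 verifies them for (BPGM).

**Assumption 2.3.** The iterates $x^k>0$ and the step-sizes $\tau_k>0$ satisfy the following.

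1. We have $\bar\tau:=\sup_k\tau_k<\infty$ and $T_k\to\infty$.
2. For all $k$ and all $z>0$,
$$
\tau_k\big(J(x^{k+1})-J(z)\big)\le D(z,x^k)-D(z,x^{k+1}).\tag{3}
$$

Taking $z=x^k$ shows that $(e_k)$ is nonincreasing. Summing (3) gives, for $i<k$ and $z>0$,
$$
\sum_{l=i}^{k-1}\tau_l\big(e_{l+1}-e(z)\big)\le D(z,x^i)-D(z,x^k).\tag{4}
$$

The decrease that (3) guarantees in a single step is too small, by a factor of two, to identify the limit. We therefore work with blocks of iterations. Let $k_j:=\min\{k:T_k\ge j^2\}$ and define
$$
X^j:=x^{k_j},\qquad E_j:=e_{k_j},\qquad d^j:=\log X^j-\log X^{j+1},\qquad \Delta_j:=T_{k_{j+1}}-T_{k_j}=2j+O(1).
$$
All estimates below are for large $j$. Their constants may depend on the problem, on $x^0$ and on $\bar\tau$.

**Lemma 2.4.** *Under Assumption 2.3, the following hold.*

*(i) $E_j=O(j^{-2}\log j)$.*

*(ii) If $k_j\le i<k\le k_{j+1}$, then $\|\log x^i-\log x^k\|=O(j^{-1/3})$ and*
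$$
\|\log x^i-\log x^k\|^2\le\big(2+O(j^{-1/3})\big)\sum_{l=i}^{k-1}(T_k-T_l)(e_l-e_{l+1}).
$$

*(iii) If $z>0$ and $\theta:=\mathbf 1-z/X^{j+1}$, then*
$$
\Delta_j\big(E_{j+1}-e(z)\big)\le\sum_n\Big(d^j_n-\frac{z_n}{X^{j+1}_n}\big(1-\exp(-d^j_n)\big)\Big)=\langle\theta,d^j\rangle+O\big((1+\|\theta\|)\|d^j\|^2\big).\tag{5}
$$

*Proof.* (i) This is the known bound [8, 14]. Take $\bar x\in\mathcal S$ and $z=(1-s)\bar x+sx^0$ with $s=1/T_k$. Then $e(z)\le se_0$ and $D(z,x^0)=O(\log T_k)$. Inequality (4) with $i=0$ gives $T_ke_k=O(\log T_k)$.

(ii) Take $z=x^i$ in (4) and sum by parts:
$$
D(x^i,x^k)\le\sum_{l=i}^{k-1}\tau_l(e_i-e_{l+1})=\sum_{l=i}^{k-1}(T_k-T_l)(e_l-e_{l+1})\le\Delta_jE_j=O(j^{-2/3}).
$$
The left side equals $\sum_n\psi(\log x^i_n-\log x^k_n)$, where $\psi(s)=\exp(s)-s-1$. The function $\psi$ is bounded away from zero outside any neighborhood of $0$, and $\psi(s)=s^2/2+O(|s|^3)$ near $0$. Both claims follow.

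(iii) By (4) and monotonicity, the left side of (5) is at most $D(z,X^j)-D(z,X^{j+1})$, which is the displayed sum. Substitute $z_n/X^{j+1}_n=1-\theta_n$ and expand the exponential, using $d^j\to0$. ∎

In particular, for $k_j\le k\le k_{j+1}$ and $j\to\infty$,
$$
T_k/j^2\to1,\qquad E_{j+1}\le e_k\le E_j,\qquad x^k/X^j\to\mathbf 1.\tag{6}
$$
It is therefore enough to study the block sequence. The next lemma recovers the missing factor of two.

**Lemma 2.5 (Sharp decrease).** *Under Assumption 2.3,*
$$
\|d^j\|^2\le2j\big(1+O(j^{-1/3})\big)(E_j-E_{j+1}).\tag{7}
$$

*Proof.* Let $\ell=\sqrt j$. Given an offset $s\in[0,\ell)$, group the indices $l\in[k_j,k_{j+1})$ according to the interval $[s+m\ell,s+(m+1)\ell)$, $m\in\mathbb Z$, that contains $T_l$. There are at most $\Delta_j/\ell+2$ groups, each of the form $\{i,\dots,k-1\}$.

Let $r_l(s)$ be the distance from $T_l$ to the right endpoint of its interval. If $l$ belongs to the group $\{i,\dots,k-1\}$, then $T_k-T_l\le r_l(s)+\bar\tau$. The mean of $r_l(s)$ over $s$ is $\ell/2$. Hence some offset satisfies
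$$
\sum_{l=k_j}^{k_{j+1}-1}\big(r_l(s)+\bar\tau\big)(e_l-e_{l+1})\le(\ell/2+\bar\tau)(E_j-E_{j+1}).
$$
The vector $d^j$ is the sum of $\log x^i-\log x^k$ over the groups. The Cauchy–Schwarz inequality and Lemma 2.4(ii) therefore give
$$
\|d^j\|^2\le(\Delta_j/\ell+2)(\ell+2\bar\tau)\big(1+O(j^{-1/3})\big)(E_j-E_{j+1}).
$$
Finally, $(\Delta_j/\ell+2)(\ell+2\bar\tau)=2j(1+O(j^{-1/2}))$. ∎

**Lemma 2.6.** *Let Assumption 2.3 hold and let $\gamma\ge0$. If $\Delta_jE_{j+1}\le(\gamma+o(1))\|d^j\|$, then $\limsup_kT_ke_k\le\gamma^2$.*

*Proof.* We may assume that all $E_j$ are positive. Fix $\gamma'>\gamma$ and set $c_j=2j/\gamma'^2$. Squaring the hypothesis and using (7) gives $E_j\ge E_{j+1}(1+c_jE_{j+1})$ for large $j$. By Lemma 2.4(i), $c_jE_{j+1}\to0$, so
$$
\frac1{E_{j+1}}-\frac1{E_j}\ge\frac{c_j}{1+c_jE_{j+1}}=(1-o(1))\,c_j.
$$
Summing yields $\limsup_jj^2E_j\le\gamma'^2$. We conclude by (6), letting $\gamma'\downarrow\gamma$. ∎

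Our first theorem needs no regularity beyond convexity.

**Theorem 2.7 (Universal upper bound).** *Let Assumption 2.3 hold, and let $N_0\le N$ be the largest number of zero entries of a point of $\mathcal S$. Then*
$$
\limsup_{k\to\infty}T_k\big(J(x^k)-\bar J\big)\le N_0.
$$

*Proof.* Every subsequence of $(X^j)$ has a further subsequence converging to some $\bar x\in\mathcal S$. Along it, $\mathbf 1-\bar x/X^j$ tends to the indicator vector of the zero entries of $\bar x$. Hence there are points $\bar x^j\in\mathcal S$ with
$$
\|\mathbf 1-\bar x^j/X^{j+1}\|\le\sqrt{N_0}+o(1).
$$
Apply (5) to $z=(\bar x^j+X^{j+1})/2$. For this point, $e(z)\le E_{j+1}/2$ and $\theta=(\mathbf 1-\bar x^j/X^{j+1})/2$. We obtain $\Delta_jE_{j+1}\le(\sqrt{N_0}+o(1))\|d^j\|$, and Lemma 2.6 applies. ∎

We can now prove the main result.

**Theorem 2.8 (Exact rate).** *Let Assumption 2.3 hold, and let $J$ have boundary exponents $\alpha$. Then:*

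*(i) The optimality gap satisfies*
$$
\lim_{k\to\infty}T_k\big(J(x^k)-\bar J\big)=\|\alpha\|^2.
$$

*(ii) If $k'\ge k\to\infty$ and $T_{k'}/T_k\to\rho<\infty$, then $x^{k'}/x^k\to\rho^{-\alpha}$.*

*(iii) Let $z^\star$ maximize $\sum_{n:\alpha_n>0}\alpha_n\log z_n$ over $K$. For every $n$ with $\alpha_n>0$,*
$$
\lim_{k\to\infty}T_k^{\alpha_n}x^k_n=\|\alpha\|^{2\alpha_n}z^\star_n>0.
$$

The entries $z_n^\star$ that appear in (iii) are unique, by strict concavity.

*Proof.* If $e_k=0$ for some $k$, then $x^k$ is a positive solution, so $\alpha=0$. By (3) the sequence is constant from then on, and all claims hold. Assume now that every $e_k$ is positive, and set
$$
\Lambda:=\|\alpha\|^2,\qquad Z^j:=E_j^{-\alpha}X^j,\qquad \sigma_j:=j^{-\min\{\eta/2,\,1/4\}}.
$$
Since $X^j\in\mathcal S_{E_j}$, (2) shows that $(Z^j)$ is bounded and that its cluster points lie in $K$.

*Step 1: the entries of $Z^j$ are at worst logarithmically small.* Fix a positive $\zeta\in K$. By (2), there is $z\in\mathcal S_{E_j}$ with $z=E_j^\alpha(\zeta+o(1))$. For this $z$, with $i=0$ and $k=k_j$, the left side of (4) is nonnegative. Hence
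$$
D(z,X^j)\le D(z,x^0)=O\big(\log(1/E_j)\big).
$$
Since $t-\log t-1\ge t/2-1$ for $t>0$, it follows that $1/Z^j_n=O(\log(1/E_j))$ for all $n$. Theorem 2.7 gives $E_j=O(j^{-2})$, so
$$
E_j^\eta/Z^j_n=O(E_j^{\eta/2})=O(\sigma_j^2).\tag{8}
$$

*Step 2: an approximate Euler inequality.* Apply (2) at the two levels $E_{j+1}$ and $(1-\sigma_j)E_{j+1}$. This provides a point $z$ with $e(z)\le(1-\sigma_j)E_{j+1}$ and
$$
z=\big((1-\sigma_j)E_{j+1}\big)^\alpha\big(Z^{j+1}+O(E_{j+1}^\eta)\big)=(1-\sigma_j)^\alpha X^{j+1}\big(\mathbf 1+O(\sigma_j^2)\big),
$$
where the second equality uses (8). Thus $z>0$ and $\theta=\sigma_j\alpha+O(\sigma_j^2)$ in (5). Dividing (5) by $\sigma_j$ gives
$$
\Delta_jE_{j+1}\le\langle\alpha,d^j\rangle+O\big(\sigma_j\|d^j\|+\|d^j\|^2/\sigma_j\big).\tag{9}
$$
Because $\|d^j\|=O(j^{-1/3})=o(\sigma_j)$, Lemma 2.6 applies with $\gamma=\|\alpha\|$. Therefore
$$
\limsup_kT_ke_k\le\Lambda.\tag{10}
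$$

*Step 3: a Lyapunov function.* Put $h_j:=2/j$ and $a^j:=d^j/h_j$. We have $h_j=O(\sigma_j^2)$ and $(2j+1-\Delta_j)E_{j+1}=O(h_j^2)$. Thus (9) and (7) become
$$
(2j+1)E_{j+1}\le h_j\langle\alpha,a^j\rangle+O\big(\sigma_jh_j(1+\|a^j\|^2)\big),\tag{11}
$$
$$
j^2(E_j-E_{j+1})\ge\big(1-O(\sigma_j)\big)\,h_j\|a^j\|^2.\tag{12}
$$
Define
$$
G_j:=j^2E_j-\langle\alpha,\log X^j\rangle-\Lambda\log j^2=j^2E_j-\Lambda\log(j^2E_j)-\langle\alpha,\log Z^j\rangle.\tag{13}
$$
The second expression shows that $(G_j)$ is bounded below, since $t-\Lambda\log t$ is bounded below and $(Z^j)$ is bounded. The first expression, together with (11) and (12), gives
$$
\begin{aligned}
G_{j+1}-G_j&=(2j+1)E_{j+1}-j^2(E_j-E_{j+1})+h_j\langle\alpha,a^j\rangle-\Lambda h_j+O(h_j^2)\\
&\le-h_j\|a^j-\alpha\|^2+O\big(\sigma_jh_j(1+\|a^j\|^2)\big)\\
&\le-\tfrac12h_j\|a^j-\alpha\|^2+O(\sigma_jh_j).
\end{aligned}
$$
As $\sum_j\sigma_jh_j<\infty$, we conclude that
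$$
(G_j)\text{ converges}\qquad\text{and}\qquad\sum_jh_j\|a^j-\alpha\|^2<\infty.\tag{14}
$$

*Step 4: proof of (i) and (ii).* For $i\ge j$ let $\pi_i:=h_ij^2/i^2$. Then $\pi_i\le h_i$, and $\sum_{i\ge j}\pi_i\to1$ as $j\to\infty$. By (12),
$$
j^2E_j=j^2\sum_{i\ge j}(E_i-E_{i+1})\ge(1-o(1))\sum_{i\ge j}\pi_i\|a^i\|^2.
$$
By (14), $\sum_{i\ge j}\pi_i\|a^i-\alpha\|^2\to0$, so the right side tends to $\Lambda$. With (10) and (6), this proves (i).

Next let $j'\ge j$ with $(j'/j)^2\to\rho$. Then $\sum_{i=j}^{j'-1}h_i\to\log\rho$. By (14) and the Cauchy–Schwarz inequality,
$$
\log X^j-\log X^{j'}=\sum_{i=j}^{j'-1}h_ia^i\to\alpha\log\rho.
$$
With (6), this proves (ii).

*Step 5: proof of (iii).* Assume $\Lambda>0$. By (i), (13) and (14), $\langle\alpha,\log Z^j\rangle$ has a finite limit $W$. Since $(Z^j)$ is bounded, $Z^j_n$ stays away from zero whenever $\alpha_n>0$. Let $\beta_j:=\log(E_j/E_{j+1})\ge0$. By (i), $\beta_j\to0$ and $\sum_j\beta_j=\infty$.

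Fix any positive $\zeta\in K$, and choose $z\in\mathcal S_{E_{j+1}}$ with $z=E_{j+1}^\alpha(\zeta+O(E_{j+1}^\eta))$. The left side of (5) is then nonnegative. Using (8), we get
$$
0\le\sum_n\Big(d^j_n-\zeta_n\frac{1-\exp(-d^j_n)}{Z^{j+1}_n}\Big)+O(\sigma_j^2\|d^j\|).
$$
Substitute $d^j=\log Z^j-\log Z^{j+1}+\beta_j\alpha$ to obtain
$$
D(\zeta,Z^{j+1})-D(\zeta,Z^j)\le-\sum_{n:\alpha_n>0}\Big(\big(1-\exp(-\alpha_n\beta_j)\big)\frac{\zeta_n}{Z^j_n}-\alpha_n\beta_j\Big)+O(\sigma_j^2\|d^j\|).
$$
Expanding the exponential and using $t-1\ge\log t$ yields
$$
D(\zeta,Z^{j+1})-D(\zeta,Z^j)\le-\beta_j\big(\langle\alpha,\log\zeta\rangle-W+o(1)\big)+O(\sigma_j^2h_j\|a^j\|).
$$
The last term is summable by (14). Since $D\ge0$ and $\sum_j\beta_j=\infty$, we must have $\langle\alpha,\log\zeta\rangle\le W$.

Positive vectors are dense in $K$, so $W$ is at least the maximum in (iii). Hence every cluster point of $(Z^j)$ is a maximizer, and $Z^j_n\to z^\star_n$ whenever $\alpha_n>0$. Together with (i) and (6), this proves (iii). ∎

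**Remark 2.9.**

(a) For $J(x)=\sum_nx_n$ the limit is $N$, so Theorem 2.7 is sharp. For $J(x)=(x_1-x_2)^2+x_1^4$ we have $\alpha=(1/4,1/4)$, and the limit is $1/8$.

(b) For a constant step-size, (ii) gives $\log_2(x^k/x^{2k})\to\alpha$. The exponents can thus be read from the iterates. When $\alpha\ne0$, the quantity $\|\log_2(x^k/x^{2k})\|^2/T_{2k}$ is an asymptotically exact estimate of $J(x^{2k})-\bar J$, and it does not require $\bar J$.

(c) The logarithmic barrier of a polyhedron $\{x:Bx\le c\}$, with $B$ injective, is Burg's entropy of the slack vector $c-Bx$. Both theorems therefore apply to such barriers.

**Corollary 2.10 (BPGM with constant step-size or backtracking).** *Suppose that the iterates of* (BPGM) *are well defined, that the step-sizes are bounded with $T_k\to\infty$, and that*
$$
F(x^{k+1})\le F(x^k)+\langle\nabla F(x^k),x^{k+1}-x^k\rangle+\frac1{\tau_k}D(x^{k+1},x^k)\quad\text{for all }k.\tag{15}
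$$
*Then Theorem 2.7 applies. If the problem is subanalytic, then Theorem 2.8 applies too. In that case $T_k(J(x^k)-\bar J)$ converges to a rational number, which is zero if and only if $\mathcal S$ contains a strictly positive vector.*

*Proof.* Let $m(x):=F(x^k)+\langle\nabla F(x^k),x-x^k\rangle+R(x)$. The three-point inequality [5] for the minimization defining $x^{k+1}$ states that, for $z>0$,
$$
\tau_km(x^{k+1})+D(x^{k+1},x^k)\le\tau_km(z)+D(z,x^k)-D(z,x^{k+1}).
$$
The left side is at least $\tau_kJ(x^{k+1})$ by (15), and $m(z)\le J(z)$ by convexity. This proves (3). The remaining claims follow from Proposition 2.2. ∎

When $F$ is $L$-smooth relative to $\varphi_{\rm B}$, the corollary covers every constant step-size $\tau\le1/L$. It also covers the backtracking rule of [7], which enforces (15) and keeps the step-sizes between two positive constants. Taking $F=0$ covers the Bregman proximal point method.

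The next result, proved in Appendix A.2, shows that Theorem 2.7 cannot be made uniform over problems and that Theorem 2.8 needs some regularity.

**Proposition 2.11 (Sharpness).**

*(i) For $\delta\in(0,1)$ let $F(x)=x_1^2/(2-x_2)+\delta(1-x_2)$, let $R$ be the indicator function of $[0,1]^2$, and take $x^0=(1,1)$ and $\tau_k=1/4$. Then (15) holds. For every large $k$ there is a $\delta$ such that $e_k\ge\log T_k/(80T_k)$.*

*(ii) There is a one-dimensional convex problem, satisfying (15) with $\tau_k=1$, for which $T_ke_k$ has no limit.*

**Relation to existing results.** The bounds in [8, 14] are nonasymptotic, and those in [8] cover more general barriers. For Burg's entropy, our results remove their logarithmic factor on each fixed problem. On each subanalytic problem without a positive solution, they also give a matching lower bound with the exact constant.

Azizian, Iutzeler, Malick and Mertikopoulos [3] relate rates at the boundary to the mirror map. They assume a second-order sufficient condition and a mirror map that is finite on the boundary, which excludes $\varphi_{\rm B}$. Chen, Fan and So [6] show that their scaled Kurdyka–Łojasiewicz property fails for $\varphi_{\rm B}$ already for $J(x)=x$. Sublinear rates are known for a separable model with an explicit scalar recursion [10], and for related affine-scaling methods on quadratic programs [18]. To our knowledge, neither the existence nor the value of the limit in Theorem 2.8 was known for general KL regression or for general subanalytic problems.

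Several ideas in the proof have antecedents.

- In the variable $\log x$, the continuous-time version of (BPGM) is a Euclidean gradient flow [1, 6], and boundary solutions are sent to infinity. Theorem 2.8 is thus related to the results of Soudry et al. [16] for exponential losses, with $1/\|\alpha\|$ in the role of the margin.
- Lemma 2.5 is a discrete counterpart of the fact that evolution variational inequalities imply energy identities [2].
- Lyapunov functions in self-similar variables, such as (13), are classical in the study of blow-up [11].
- Asymptotic Euler relations along gradient trajectories are central to [13].

## 3. Applications: Kullback–Leibler Regression

We now take
$$
F(x)=\mathrm{KL}(y,Ax+b)=\sum_{m=1}^M\Big([Ax]_m+b_m-y_m+y_m\log\frac{y_m}{[Ax]_m+b_m}\Big),\tag{16}
$$
where $A\ge0$ has no zero column, $y>0$ and $b\ge0$. Zero observations contribute only linear terms, which can be moved into $R$. We assume that $R$ is bounded below, so that $J$ is coercive and $\mathcal S$ is compact [7]. The function $F$ is smooth relative to $\varphi_{\rm B}$ with $L=\sum_my_m$ [4]. Throughout this section, the step-size is either a constant $\tau\le1/L$ or is chosen by the backtracking rule of [7].

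Since $F$ is analytic near $\mathcal S$, Corollary 2.10 gives the exact rate for every convex semialgebraic regularizer. Examples are the $\ell_1$ norm, Tikhonov and group penalties, and total variation.

The exponents are explicit when $R$ is polyhedral. To compute them, we only use that $F=H(A\,\cdot)$, where $H$ is convex and lower semicontinuous, and is analytic with positive definite Hessian on its open domain. By strict convexity, $Ax$ is constant on $\mathcal S$. Hence $\nabla F$ takes a single value $\bar v$ on $\mathcal S$. By first-order optimality,
$$
\mathcal S\subseteq\mathcal S_{\rm lin}:=\operatorname*{argmin}_{x\in\mathcal C}\ \langle\bar v,x\rangle+R(x).
$$
We call an index $n$ *strictly active* if $x_n$ vanishes on $\mathcal S_{\rm lin}$. We call it *degenerate* if $x_n$ vanishes on $\mathcal S$ but not on all of $\mathcal S_{\rm lin}$. Let $p$ and $q$ be the numbers of strictly active and degenerate indices.

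For $R=\lambda\|\cdot\|_1$ with $\lambda\ge0$, these are the usual notions. An index is strictly active when its multiplier $\bar v_n+\lambda$ is positive, and $q=0$ means that a strictly complementary solution exists.

**Proposition 3.1 (Boundary exponents).** *Let $R$ be polyhedral. Then $\alpha_n=1$ if $n$ is strictly active, $\alpha_n=1/2$ if $n$ is degenerate, and $\alpha_n=0$ otherwise. Moreover, $\operatorname{dist}(x,\mathcal S)^2=O(e(x))$ on $\mathcal S_1$.*

The proof is in Appendix A.3. The same three exponents are familiar from central paths of degenerate complementarity problems [17].

**Theorem 3.2 (Exact rate for KL regression).** *Let $F$ be given by (16) and let $R$ be polyhedral. For every $x^0>0$ in the domain of $J$, the iterates of* (BPGM) *satisfy*
$$
\lim_{k\to\infty}T_k\big(J(x^k)-\bar J\big)=p+\frac q4.
$$
*The gap converges linearly if and only if $\mathcal S$ contains a strictly positive vector.*

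*Proof.* The limit follows from Corollary 2.10 and Proposition 3.1. If there is no positive solution, then $p+q/4>0$. Since $T_k\asymp k$, we get $e_k\asymp1/k$.

The converse is a standard error-bound argument, in the spirit of [15]. Let $\bar x\in\mathcal S$ be positive. By (3), $D(\bar x,x^k)$ is nonincreasing, so the iterates stay in a compact subset of the open orthant. Set
$$
\Theta_k:=\inf\{D(z,x^k):z\in\mathcal S,\ z>0\}.
$$
For large $k$, the Euclidean projection of $x^k$ onto $\mathcal S$ is positive, and Proposition 3.1 gives $\Theta_k\le Ce_k$ for some $C>0$. By (3), $\Theta_{k+1}+\tau_ke_{k+1}\le\Theta_k$. Hence $(1+\tau_k/C)\Theta_{k+1}\le\Theta_k$ and $e_{k+1}\le\Theta_k/\tau_k$. As the step-sizes are bounded below, the convergence is linear. ∎

Table 1 lists the main cases. The conditioning of $A$ and the size of the positive multipliers do not appear in the limit.

| Setting | $\lim_kT_k(J(x^k)-\bar J)$ |
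|---|---|
| $R$ polyhedral, a positive solution exists | $0$ (linear convergence) |
| $R=\lambda\lVert\cdot\rVert_1$, a strictly complementary solution has $s$ nonzero entries | $N-s$ |
| $R=0$, exact data $y=Ax^*+b$, unique solution $x^*$ with $s$ nonzero entries | $(N-s)/4$ |
| $R$ polyhedral | $p+q/4$ |
| $R$ semialgebraic | $\sum_n\alpha_n^2$ |

*Table 1. Exact rates for KL regression with Burg's entropy.*

**Remark 3.3.**

(a) Theorem 3.2 decides every entry for $\varphi_{\rm B}$ in [7, Table 1]. For fixed data, the asymptotic regime does not depend on $x^0$. The dependence on the initial point reported in [7, Figure 3] must therefore be a transient effect.

(b) The translation $x\mapsto x+\xi\mathbf 1$ turns the smoothed entropy of [7] into $\varphi_{\rm B}$, on a problem whose solutions are all positive. The second half of the proof above then gives linear convergence of the smoothed method for every polyhedral $R$, with no condition on the trajectory.

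(c) Some change of this kind is necessary: no Legendre mirror map $\varphi$ whose domain has interior $\mathbb R^N_{>0}$ gives linear convergence on all KL problems with bounded step-sizes. Indeed, take $R=0$ and exact data for which no solution is positive. Then $\bar v=0$, so $\|\nabla F(x)\|=O(\sqrt{e(x)})$ on $\mathcal S_1$. Linear convergence would make $\nabla\varphi(x^k)=\nabla\varphi(x^0)-\sum_{l<k}\tau_l\nabla F(x^l)$ bounded while $x^k$ approaches the boundary. This contradicts essential smoothness.

(d) The same proofs apply to D-optimal design, where $H=-\log\det$ and $R$ is the indicator function of the simplex. For the method of [14], which uses $\tau=1$, they give $k(J(x^k)-\bar J)\to p+q/4$.

## 4. Conclusions

We have determined the asymptotic rate of BPGM with Burg's entropy at boundary solutions. On every subanalytic convex problem with a nonempty bounded solution set, the gap is $(\|\alpha\|^2+o(1))/T_k$, where $\alpha$ records how the sublevel sets shrink toward the faces of the orthant. For KL regression, this proves that the slowdown observed in [7] always occurs, and it expresses the slowdown as a count of active constraints.

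The results are asymptotic, and Proposition 2.11 shows that the time needed to reach this regime depends on the problem. We do not know whether a similar law holds for nonconvex models, such as KL nonnegative matrix factorization, or for the log-determinant barrier.

## References

[1] F. Alvarez, J. Bolte, O. Brahic. Hessian Riemannian gradient flows in convex programming. *SIAM J. Control Optim.* 43, 2004.

[2] L. Ambrosio, N. Gigli, G. Savaré. *Gradient Flows in Metric Spaces and in the Space of Probability Measures*, 2nd ed. Birkhäuser, 2008.

[3] W. Azizian, F. Iutzeler, J. Malick, P. Mertikopoulos. The rate of convergence of Bregman proximal methods: local geometry vs. regularity vs. sharpness. arXiv:2211.08043.

[4] H. H. Bauschke, J. Bolte, M. Teboulle. A descent lemma beyond Lipschitz gradient continuity: first-order methods revisited and applications. *Math. Oper. Res.* 42, 2017.

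[5] G. Chen, M. Teboulle. Convergence analysis of a proximal-like minimization algorithm using Bregman functions. *SIAM J. Optim.* 3, 1993.

[6] H. Chen, J. Fan, A. M.-C. So. A unified framework for iterate convergence of Bregman proximal methods. arXiv:2608.05536, 2026.

[7] J. Chirinos-Rodríguez, C. Daniele, C. Févotte, E. Soubies. On the linear convergence of Bregman proximal gradient methods with applications to Kullback–Leibler regression. arXiv:2607.05539, 2026.

[8] A. De Marchi, Y. Malitsky, A. B. Taylor. Mirror descent algorithms with logarithmic barriers. arXiv:2608.22834, 2026.

[9] L. van den Dries, C. Miller. Geometric categories and o-minimal structures. *Duke Math. J.* 84, 1996.

[10] M. D. Fall, É. Barat, N. Dobigeon. Bregman geometry in regular exponential families: dual representations and relative smoothness. arXiv:2611.18480, 2026.

[11] Y. Giga, R. V. Kohn. Asymptotically self-similar blow-up of semilinear heat equations. *Comm. Pure Appl. Math.* 38, 1985.

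[12] A. J. Hoffman. On approximate solutions of systems of linear inequalities. *J. Res. Nat. Bur. Standards* 49, 1952.

[13] K. Kurdyka, T. Mostowski, A. Parusiński. Proof of the gradient conjecture of R. Thom. *Ann. of Math.* 152, 2000.

[14] H. Lu, R. M. Freund, Y. Nesterov. Relatively smooth convex optimization by first-order methods, and applications. *SIAM J. Optim.* 28, 2018.

[15] Z.-Q. Luo, P. Tseng. Error bounds and convergence analysis of feasible descent methods: a general approach. *Ann. Oper. Res.* 46, 1993.

[16] D. Soudry, E. Hoffer, M. S. Nacson, S. Gunasekar, N. Srebro. The implicit bias of gradient descent on separable data. *J. Mach. Learn. Res.* 19, 2018.

[17] J. Stoer, M. Wechs. On the analyticity properties of infeasible-interior-point paths for monotone linear complementarity problems. *Numer. Math.* 81, 1999.

[18] P. Tseng, I. M. Bomze, W. Schachinger. A first-order interior-point method for linearly constrained smooth optimization. *Math. Program.* 127, 2011.

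## Appendix A. Proofs of Sections 2 and 3

### A.1. Proof of Proposition 2.2

We call a set or function *definable* if it is globally subanalytic, and we use three standard facts [9]:

- Compact subanalytic sets and semialgebraic sets are definable.
- Any set or function described by a first-order formula in definable objects is definable.
- A definable function $f:(0,\varepsilon_0)\to\mathbb R$ either vanishes near $0$, or satisfies $f(\varepsilon)\sim c\varepsilon^r$ as $\varepsilon\downarrow0$ for some $c\ne0$ and $r\in\mathbb Q$.

The function $m_n(\varepsilon):=\max_{\mathcal S_\varepsilon}x_n$ is definable and bounded near $0$. Moving from a solution toward $x^0>0$ and using convexity gives $m_n(\varepsilon)\ge c\varepsilon$ for small $\varepsilon$ and some $c>0$. Hence $m_n(\varepsilon)\sim c_n\varepsilon^{\alpha_n}$ with $c_n>0$ and $\alpha_n\in\mathbb Q\cap[0,1]$.

The sets $K_\varepsilon:=\varepsilon^{-\alpha}\mathcal S_\varepsilon$ form a definable, uniformly bounded family of compact convex sets. For each $z$, the bounded definable function $\varepsilon\mapsto\operatorname{dist}(z,K_\varepsilon)$ has a limit at $0$. All Hausdorff cluster points of the family therefore have the same distance function. By Blaschke's selection theorem, $K_\varepsilon$ converges to the compact convex set
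$$
K=\{z:\ \lim_{\varepsilon\downarrow0}\operatorname{dist}(z,K_\varepsilon)=0\},
$$
which is definable. The function $d_H(K_\varepsilon,K)$ is definable and tends to zero, so it is $O(\varepsilon^\eta)$ for some $\eta>0$.

Finally, average $N$ points of $\mathcal S_\varepsilon$ that attain $m_1(\varepsilon),\dots,m_N(\varepsilon)$, and rescale. This gives a point of $K_\varepsilon$ whose $n$th entry is at least $c_n/(2N)$, for all $n$ and all small $\varepsilon$. Thus $K$ contains a positive vector. ∎

### A.2. Proof of Proposition 2.11

(i) With $s=2-x_2$, we have $\nabla^2F(x)=(2/s)\,ww^T$, where $w=(1,x_1/s)$. On the square,
$$
\|\operatorname{diag}(x)\nabla^2F(x)\operatorname{diag}(x)\|\le4,
$$
so (15) holds with $\tau=1/4$. The optimal value is $0$, attained at $(0,1)$.

In the variable $u=1/x$, the iteration reads $u_n^{l+1}=\max\{1,\,u_n^l+\tau\,\partial_nF(x^l)\}$. Since $0\le\partial_1F\le2x_1$ and $u_1^l\ge1$, we get $(u_1^{l+1})^2\le(u_1^l)^2+5\tau$. Thus $(x_1^l)^2\ge1/(1+5T_l)$. Since $\partial_2F\ge x_1^2/4-\delta$,
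$$
u_2^k\ge1+\sum_{l<k}\frac{\tau}{4(1+5T_l)}-\delta T_k\ge1+\frac{\log T_k}{20}-\delta T_k.
$$
Choose $\delta=\log T_k/(40T_k)$. For large $k$ we obtain $u_2^k\ge2$, and so $e_k\ge\delta(1-x_2^k)\ge\delta/2$.

(ii) Write $t=\log(1/x)$ and set $F(x)=\exp(-t(3+\sin\log t))$, with $F(0)=0$. Then
$$
r(t):=\frac{xF'(x)}{F(x)}=3+\sin\log t+\cos\log t\in[3-\sqrt2,\,3+\sqrt2],\qquad r'(t)=O(1/t).
$$
Moreover, $x^2F''=(r^2-r-r')F$. For small $x^0$ we therefore have $0\le x^2F''\le1$ on $(0,x^0]$. Let $R$ be the indicator function of $[0,x^0]$. The problem is convex, and (15) holds with $\tau_k=1$.

Let $t_k=\log(1/x^k)$ and $r_k=r(t_k)$. The iteration is $t_{k+1}=t_k+\log(1+r_ke_k)$. Since $e_k\to0$, the mean value theorem gives
$$
1/e_{k+1}-1/e_k=r_k^2+o(1).
$$
Hence $e_k\asymp1/k$ and $r_{k+1}-r_k=o(1/k)$. Summing yields $1/(ke_k)=r_k^2+o(1)$. As $t_k\to\infty$ with increments tending to zero, every point of $[3-\sqrt2,3+\sqrt2]$ is a cluster point of $(r_k)$. So $ke_k$ has no limit. ∎

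### A.3. Proof of Proposition 3.1

Fix $\bar x\in\mathcal S$ and write $e=B+P$, where
$$
B(x):=H(Ax)-H(A\bar x)-\langle\nabla H(A\bar x),A(x-\bar x)\rangle,\qquad P(x):=\langle\bar v,x-\bar x\rangle+R(x)-R(\bar x).
$$
Both terms are nonnegative on $\mathcal C$. On the compact convex set $\mathcal S_1$, the function $B$ lies between two positive multiples of $\|A(x-\bar x)\|^2$. The function $P$ is polyhedral, and
$$
\mathcal S_{\rm lin}=\{x\in\mathcal C:P(x)\le0\},\qquad \mathcal S=\{x\in\mathcal S_{\rm lin}:Ax=A\bar x\}.
$$
Hoffman's theorem [12] states that the distance to a nonempty polyhedron is at most a constant times the largest violation of its defining linear constraints. Applied to these two polyhedra, it gives, for $x\in\mathcal S_1$,
$$
\operatorname{dist}(x,\mathcal S_{\rm lin})=O(e(x)),\qquad \operatorname{dist}(x,\mathcal S)=O\big(P(x)+\|A(x-\bar x)\|\big)=O\big(\sqrt{e(x)}\big).
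$$
The second estimate is the claimed error bound.

If $n$ is strictly active, the first estimate gives $x_n=O(e(x))$. Since $\alpha_n\le1$, we get $\alpha_n=1$.

If $n$ is degenerate, the second estimate gives $\alpha_n\ge1/2$. Choose $x'\in\mathcal S_{\rm lin}$ with $x'_n>0$. For small $t>0$, the point $\bar x+t(x'-\bar x)$ has $P=0$, $B=O(t^2)$ and $n$th entry $tx'_n$. Hence $\alpha_n\le1/2$.

Every other coordinate is positive at some solution, so its exponent is $0$. ∎
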